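\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bxi}{\bar\xi}

\begin{document}

\title{Mean Field Contest with Deadline:\\ A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean field contest of Nutz and Zhang, players stop absorbed Brownian motions and are paid by rank. Two approximations fail in that model: the mean field strategy is not an approximate $n$-player equilibrium if the reward has a jump, and the optimal mean field reward performs poorly with $n$ players. We impose a deadline~$T$ and determine how long the contest must last for these failures to occur. For fixed~$T$, every mean field equilibrium is $o(1)$-Nash, even if the reward jumps. For $T_n\to\infty$, under the drift condition of the original model, this property holds if $\limsup T_n/\log n$ is below $1/(2\lambda)$ for every jump and fails if it is above $1/(2\lambda)$ for one jump. Here $\lambda$ is the principal Dirichlet eigenvalue of the gap that the jump creates in the equilibrium without deadline. For nonpositive drift, we then consider a principal who maximizes the performance at a given quantile. For large~$n$, her regret from using the mean field design has exact order $\min\{1,n^{-1/4}e^{\lambda T/2}\}$, uniformly over $T\ge1$ and over symmetric equilibria. For this design, both failures set in at $T=(\log n)/(2\lambda)+O(1)$.
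\end{abstract}

\section{Introduction}

We study a contest in which each player watches her own Brownian motion with drift, absorbed at zero, and must stop it by a deadline~$T$. Prizes depend on the ranks of the stopped positions. Without the deadline, this is the model of Seel and Strack~\cite{SS}, extended to general prizes in~\cite{NZ22} and to a continuum of players by Nutz and Zhang~\cite{NZ}. Other variants allow for general diffusions~\cite{FH15} or random initial positions~\cite{FH16}.

Our starting point is a pair of negative findings in~\cite{NZ}. First, the mean field equilibrium is an $o(1)$-Nash equilibrium of the $n$-player game only if the reward is continuous. Second, a cut-off reward maximizes the performance at a given quantile in the mean field game, but computations for zero drift show that it attains only half of the optimum in a large finite game. We ask how far these findings extend to contests of bounded duration. Both failures disappear for every fixed deadline, and both return once the deadline exceeds an explicit multiple of $\log n$.

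The scale has a simple explanation. Without deadline, a jump in the reward creates an interval in which nobody stops. Let $\lambda$ be the principal Dirichlet eigenvalue of this gap. With a deadline, roughly $ne^{-\lambda T}$ players are caught inside the gap, whereas ranks fluctuate by about $\sqrt n$. These numbers balance at $T=(\log n)/(2\lambda)$. The difficulty in making this precise is that players anticipate the deadline and may stop early. The closed-form equilibria of~\cite{NZ22,NZ} are no longer available in general, and we work instead with estimates that hold in every symmetric equilibrium.

\paragraph{Approximate Equilibria.}
Theorem~\ref{th:fixed} shows that for fixed $T$, any drift and any reward function, every mean field equilibrium is $o(1)$-Nash. Theorem~\ref{th:threshold} treats deadlines $T_n\to\infty$ under the drift condition of~\cite{NZ}. With $\kappa=\limsup T_n/\log n$, the property holds if $2\kappa\lambda<1$ for all gaps and fails if $2\kappa\lambda>1$ for some gap. Thus it is the \emph{narrowest} gap that breaks the approximation first. If the reward has infinitely many jumps, the property holds exactly when $T_n=o(\log n)$.

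Positive results for other rank-based games include~\cite{BZ}, for H\"older continuous rewards and controlled drift, and~\cite{AKWZ}, for a discontinuous reward and controlled, nondegenerate volatility. The latter is close in spirit to Theorem~\ref{th:fixed}, although our equilibria can have atoms. Embeddings in bounded time are studied in~\cite{AHS,AS}. In particular, the observation that a bounded stopping time cannot leave a gap is taken from~\cite[Theorem~5]{AHS}. For the threshold we need the exact exponential rate of the mass in a gap, and this depends on the players' incentives.

\paragraph{Reward Design.}
For nonpositive drift, Theorem~\ref{th:regret} gives matching lower and upper bounds for a principal who uses the optimal mean field reward with $n$ players. For all large $n$, all $T\ge1$ and all symmetric equilibria, her regret is of order
\[
\min\{1,\;n^{-1/4}e^{\lambda T/2}\}.
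\]
For a fixed deadline, the mean field design is therefore asymptotically optimal, but only at the rate $n^{-1/4}$. The corresponding error in the Poissonian competition of~\cite{NZ19} is $O(1/n)$. Well beyond the threshold we identify the limit law of the performance, and for zero drift we recover the factor $1/2$ observed in~\cite{NZ}. The two failures are attributed to different causes in~\cite{NZ}. Nevertheless, for the optimal reward they begin at the same deadline up to an additive constant; see Corollary~\ref{co:same}.

\section{Equilibrium with a Deadline}\label{se:model}

Let $X_t=x_0+\mu t+\sigma W_t$ with absorption at $0$, where $x_0,\sigma>0$ and $\mu\in\R$. The filtration $(\cG_t)$ satisfies the usual conditions and includes an independent initial randomization. Write $H_x$ for the hitting time of $x$ and $\rho_x=H_0\wedge H_x$. Given $T\in(0,\infty)$, a \emph{strategy} is a stopping time $\tau\le T\wedge H_0$. The set $\cF_T$ of laws of $X_\tau$ is convex and weakly compact, by the compactness of randomized stopping times~\cite{BC}. We identify a law with its cdf $F$ and write $F^{-1}$ for the left-continuous inverse. Let
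\[
h(x)=\frac{e^{-2\mu x/\sigma^2}-1}{e^{-2\mu x_0/\sigma^2}-1}\quad\text{if }\mu\ne0,\qquad h(x)=\frac{x}{x_0}\quad\text{if }\mu=0 .
\]
Then $h(X)$ is a martingale, so $\int h\,dF=1$ for $F\in\cF_T$. For $x\ge x_0$, set $\pi_T(x)=P(H_x\le T)$.

As in~\cite{NZ}, a \emph{reward function} is a decreasing, right-continuous map $R:[0,1]\to\R_+$, which we normalize by $R(1-)=R(1)=0$ and $\int_0^1R=1$. Monotonicity is meant in the weak sense. The function $g(y)=R(1-y)$ is increasing and left-continuous, with $g(0+)=0$. Against a population using $F$, stopping at $x$ pays
\begin{equation}\label{eq:xi}
\xi^F(x)=\int_0^1 g\big((1-u)F(x-)+uF(x)\big)\,du .
\end{equation}
Note that $g(F(x-))\le\xi^F(x)\le g(F(x))$ and $\int\xi^F dF=1$. We call $F\in\cF_T$ a \emph{mean field equilibrium} if $\int\xi^Fd\tilde F\le1$ for all $\tilde F\in\cF_T$. The drift condition of~\cite{NZ} is equivalent to
\begin{equation}\label{eq:drift}
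R(0)<h(\infty),
\end{equation}
which is automatic for $\mu\le0$. Under~\eqref{eq:drift}, let $\bar x=h^{-1}(R(0))$ and let $F^*$ be the law with quantile function $h^{-1}\circ g$. This is the equilibrium without deadline~\cite[Theorem~2.2]{NZ}.

In the $n$-player game with prizes $R_1\ge\dots\ge R_n$, $R_1>R_n$, and ties broken uniformly, the payoff $\xi_n^F(x)$ against opponents using $F$ is given by~\eqref{eq:xi} with $g$ replaced by
\[
g_n(y)=\sum_{j=1}^nR_j\binom{n-1}{j-1}y^{n-j}(1-y)^{j-1}.
\]
To see this, represent the opponents as $F^{-1}(U_i)$ with independent uniform $U_i$, give the player a uniform variable on $[F(x-),F(x)]$, and rank the uniform variables. Hence the \emph{symmetric $n$-player equilibria} are exactly the mean field equilibria for $g_n$, after an affine normalization. The results of this section apply to both games.

For an interval of length $\ell$, the principal Dirichlet eigenvalue of $X$ is
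\[
\lambda(\ell)=\frac{\mu^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{2\ell^2}.
\]
Let $p^I_t$ be the transition density of $X$ killed on leaving an open interval $I\subset(0,\infty)$ of length $\ell$, and let $d_I$ be the distance to $\partial I$. Then
\begin{equation}\label{eq:kernel}
c\,e^{-\lambda(\ell)t}d_I(x)d_I(z)\le p^I_t(x,z)\le Ce^{-\lambda(\ell)t}d_I(x)d_I(z),\qquad t\ge1/2,\quad x,z\in I,
\end{equation}
with constants $c,C>0$ that are uniform for $\ell$ in compact subsets of $(0,\infty)$. Girsanov's theorem and scaling reduce this to the classical estimate for Brownian motion in $(0,1)$; see~\cite[Chapter~4]{Davies}.

\begin{lemma}\label{le:feasible}
\emph{(i)} Let $\varphi:\R_+\to\R_+$ be bounded and increasing, and set $\varphi(0-)=0$. Then $\sup_\tau E[\varphi(X_\tau-)]=\sup_\tau E[\varphi(X_\tau+)]$, where $\varphi(x\pm)$ are the one-sided limits and $\tau$ ranges over strategies.

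\emph{(ii)} If $F\in\cF_T$ and $0<F(x)<1$, then $F(x')>F(x)$ for all $x'>x$.
\end{lemma}

\begin{proof}
(i) Fix $\tau$. As $\eps\downarrow0$, the variable $X_{\tau\wedge H_\eps}$ is positive and eventually at least $X_\tau$. By Fatou's lemma, it therefore suffices to treat $X_\tau>0$. Let $\tau_\eps$ be the first time after $\tau$ at which $X$ reaches $X_\tau+\eps$, capped at $T\wedge H_0$. On $\{\tau<T\}$ we have $X_{\tau_\eps}=X_\tau+\eps$ for all small $\eps$, a.s. On $\{\tau=T\}$, the point $X_T>0$ is a.s.\ a continuity point of $\varphi$. Thus $\liminf_\eps\varphi(X_{\tau_\eps}-)\ge\varphi(X_\tau+)$, and Fatou's lemma applies again.

(ii) We follow the proof of~\cite[Theorem~5]{AHS}. Let $X_\tau\sim F$, suppose $F(x')=F(x)$, and take $z\in(x,x')$. As $F$ has mass on both sides of $z$, we have $P(H_z\le\tau)>0$. Starting from $z$, the process stays in $(x,x')$ for $T$ units of time with positive probability. Hence $F$ charges $(x,x')$, a contradiction.
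\end{proof}

The following ensures that our later statements are not vacuous. We will not need uniqueness.

\begin{lemma}\label{le:exist}
For every $\mu$, $T$ and $R$, a mean field equilibrium exists.
\end{lemma}

\begin{proof}
Choose continuous increasing functions $0\le g^j\uparrow g$ and set $\varphi_j^F(x)=j\int_{x-1/j}^xg^j(F(z))\,dz$. For fixed $j$, these functions are bounded and Lipschitz uniformly in $F$, and converge pointwise when $F$ converges weakly. So $(F,\tilde F)\mapsto\int\varphi_j^Fd\tilde F$ is continuous on $\cF_T^2$. The Kakutani--Fan--Glicksberg theorem yields $F_j$ maximizing $\tilde F\mapsto\int\varphi_j^{F_j}d\tilde F$. The maximum is at most $1$ because $\varphi_j^{F_j}\le\xi^{F_j}$. Along a subsequence, $F_j\to F\in\cF_T$. If $z<x$ is a continuity point of $F$, then
\[
\liminf_j\varphi_j^{F_j}(x)\ge\liminf_jg^j(F_j(z))\ge g(F(z)).
\]
Thus $\liminf_j\varphi_j^{F_j}(x)\ge\xi^F(x-)$. By Fatou's lemma and Lemma~\ref{le:feasible}\,(i), $F$ is an equilibrium.
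\end{proof}

For an equilibrium $F$, we always denote by $\tau$ a strategy with $Y:=X_\tau\sim F$, by $M\ge x_0$ the supremum of the support of $F$, and by $\bxi(x)=\xi^F(x+)$ the right-continuous payoff. It satisfies $g(F(x))\le\bxi(x)\le g(F(x'))$ for $x<x'$. The next lemma is our substitute for a closed-form solution.

\begin{lemma}\label{le:structure}
Let $F$ be a mean field equilibrium.
\begin{enumerate}
\item[(i)] The strategy $\tau$ is optimal for the payoff $\bxi$, with value $1$, and $\bxi\circ F^{-1}=g$ a.e.
\item[(ii)] Under~\eqref{eq:drift}, we have $M\le\bar x$, $\tau\le\rho_M$ and $\bxi\le R(0)h/h(M)$. Moreover,
\begin{equation}\label{eq:top}
\pi_T(M)\le\frac1{R(0)}\le\frac1{h(M)}\le\frac1{R(0)}+P(\rho_M>T).
\end{equation}
\item[(iii)] Under~\eqref{eq:drift}, any choice of equilibria satisfies $\bxi\le(1+o(1))h$ and $F\to F^*$ weakly as $T\to\infty$.
\end{enumerate}
\end{lemma}

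\begin{proof}
(i) The value for $\bxi$ is $1$ by Lemma~\ref{le:feasible}\,(i). On the other hand, $\bxi\circ F^{-1}\ge g$ on $(0,1)$ and $\int g=1$.

(ii) Fix $0<m<M$ and let $f=R(0)h/h(m)$. Suppose that $\eta:=\sup(\bxi-f)>0$. By upper semicontinuity, the supremum is attained at some $z\in[0,m)$. Since $f(X)$ is a martingale,
\[
0\le E[\bxi(Y)-\bxi(X_{\tau\wedge H_z})]=E[\bxi(Y)-f(Y)-\eta;\,H_z\le\tau].
\]
Hence $\bxi(Y)=f(Y)+\eta$ a.s.\ on $\{H_z\le\tau\}$. In particular, $Y<m$ and $\bxi(Y)\ge\eta$ on this event. If $z\ge x_0$, the event contains $\{Y>m\}$, which has positive probability. If $z<x_0$, it contains $\{Y<z\}\supset\{\bxi(Y)<\eta\}$, which has positive probability by~(i) and $g(0+)=0$. Both cases are contradictory, so $\bxi\le f$. Integrating against $F$ gives $h(m)\le R(0)$. Letting $m\uparrow M$, we obtain $M\le\bar x$ and the bound on $\bxi$.

Next, $h(X_{t\wedge\tau})=E[h(Y)|\cG_t]\le h(M)$, whereas $X$ exceeds $M$ immediately after $H_M$. Thus $\tau\le\rho_M$. The strategy $\rho_M\wedge T$ earns at least $R(0)\pi_T(M)$ for the payoff $\bxi$, which gives the first inequality in~\eqref{eq:top}. The last follows from $1/h(M)=P(H_M<H_0)\le\pi_T(M)+P(\rho_M>T)$.

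(iii) As $\rho_M\le\rho_{\bar x}<\infty$, \eqref{eq:top} shows that $s:=R(0)/h(M)\to1$. The function $s\,h\circ F^{-1}-g$ is a.e.\ nonnegative and has integral $s-1$. Hence $h\circ F^{-1}\to g$ in $L^1$.
\end{proof}

\section{Threshold for the $\eps$-Nash Property}\label{se:nash}

Fix a reward function $R$ and use the prizes $R_j=R(j/n)$ in the $n$-player game, as in~\cite{NZ}. Given deadlines $T_n$, we say that $F_n\in\cF_{T_n}$ is \emph{$o(1)$-Nash} if
\[
\sup_{\tilde F\in\cF_{T_n}}\int\xi_n^{F_n}d\tilde F-\int\xi_n^{F_n}dF_n\to0 .
\]
The last integral equals $\frac1n\sum_jR(j/n)$ and tends to $1$.

\begin{theorem}\label{th:fixed}
Let $T<\infty$ be fixed. For any drift and any reward function, every mean field equilibrium is $o(1)$-Nash.
\end{theorem}

Let $J\subset(0,1)$ be the set of jumps of $g$. Under~\eqref{eq:drift}, each $y\in J$ corresponds to a gap $(a_y,b_y)$ in the support of $F^*$, with eigenvalue $\lambda_y$:
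\[
a_y=h^{-1}(g(y)),\qquad b_y=h^{-1}(g(y+)),\qquad\lambda_y=\lambda(b_y-a_y).
\]

\begin{theorem}\label{th:threshold}
Assume~\eqref{eq:drift}. Let $T_n\to\infty$, let $F_n$ be any mean field equilibrium with deadline $T_n$, and set $\kappa=\limsup_nT_n/\log n\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $2\kappa\lambda_y<1$ for all $y\in J$, then $F_n$ is $o(1)$-Nash.
\item[(ii)] If $2\kappa\lambda_y>1$ for some $y\in J$, then $F_n$ is not $o(1)$-Nash.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\kappa=\infty$, the criterion reduces to the continuity of $R$, as in~\cite[Theorem~5.4]{NZ}. If $J$ is infinite, then $\sup_y\lambda_y=\infty$ and the criterion becomes $T_n=o(\log n)$. The only case not covered is that of a finite set $J$ with $2\kappa\max_y\lambda_y=1$. Corollary~\ref{co:same} settles it for cut-off rewards and $\mu\le0$.
\end{remark}

\subsection{Fixed Deadline}

We have $g_n(y)=E[g(N/n)]$ with $N\sim\mathrm{Bin}(n-1,y)$. By Chebyshev's inequality,
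\begin{equation}\label{eq:cheb}
g_n(y)\le g((y+\eps)\wedge1)+\frac{R(0)}{4n\eps^2},\qquad\eps>0 .
\end{equation}
Write $\bar g(y)=g(y+)$ for $y<1$ and $\bar g(y)=g(1)$ for $y\ge1$.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
The functions $\psi_\eps=\bar g(F(\cdot)+\eps)$ are upper semicontinuous and decrease to $\psi_0$ as $\eps\downarrow0$. By compactness of $\cF_T$, their optimal stopping values decrease to that of $\psi_0$. For each $\eps>0$, \eqref{eq:cheb} gives $\xi_n^F\le g_n\circ F\le\psi_\eps+o(1)$ uniformly. In view of Lemma~\ref{le:structure}\,(i), it remains to check $\psi_0(x)\le\bxi(x)$. This is clear if $F(x)\in\{0,1\}$. Otherwise, Lemma~\ref{le:feasible}\,(ii) yields $F(x'-)>F(x)$, and hence $\xi^F(x')\ge g(F(x)+)$, for all $x'>x$.
\end{proof}

\subsection{Equilibrium Mass in a Gap}

\begin{proposition}\label{pr:gap}
Assume~\eqref{eq:drift} and let $F_T$ be any mean field equilibrium with deadline $T$. For $y\in J$ and $x\in(a_y,b_y)$, we have $F_T(x)<y$ for large $T$, and
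\[
\lim_{T\to\infty}\frac1T\log\big(y-F_T(x)\big)=-\lambda_y .
\]
\end{proposition}

For the upper bound, we must exclude that players linger in a wider gap and enter the given one shortly before the deadline. We show that points near both ends of the gap block such entries after a bounded time. The underlying monotonicity of stopping regions is familiar from Root's embedding~\cite{CW,Root}.

Let $V(s,z)=\sup_{\vartheta\le s}E_z[\bxi(X_\vartheta)]$, which is increasing in $s$. We use the dynamic programming principle for bounded Borel payoffs~\cite{EK}: the process $V(S-t,X_t)$, $t\le S$, satisfies the supermartingale inequality between stopping times, and an optimal $\tau$ satisfies
\begin{equation}\label{eq:dpp}
V(T-\tau,Y)=\bxi(Y)\quad\text{a.s.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:gap}]
Write $a=a_y$, $b=b_y$, $F=F_T$, and fix $0<\eps<\frac13\min\{x-a,b-x\}$. All assertions are for large $T$. Constants may depend on $x$ and $\eps$, but not on~$T$.

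\emph{Step 1: Players stop in the gap only near the deadline.} For fixed $z<b$, we have $F(z)\le y$. Otherwise $\bxi(z)\ge h(b)$, contrary to Lemma~\ref{le:structure}\,(iii). Applying this at a slightly larger point gives $\bxi(z)\le g(y)=h(a)$. Moreover, $F\to F^*$ and the left-continuity of $g$ imply $\bxi(z)\to h(a)$ for fixed $z\in(a,b)$. For fixed $z>b$, we have $F(z)>y$ and so $\bxi(z)\ge h(b)$. Therefore the interval $I=\{z\ge a+\eps:\bxi(z)\le h(a)\}$ satisfies
\[
[a+\eps,b-\eps]\subset I\subset[a+\eps,b+\eps).
\]
Starting from $z\in I$, stop on leaving $(a+\eps/2,b+\eps)$ or after one unit of time. The payoff is always at least $h(a)-o(1)$, and it is at least $h(b)$ with probability bounded away from zero. Thus
\begin{equation}\label{eq:strict}
V(1,z)>\bxi(z)\quad\text{for all }z\in I.
\end{equation}
By~\eqref{eq:dpp}, it follows that $\tau>T-1$ a.s.\ on $\{Y\in I\}$.

\emph{Step 2: Lower bound.} Let $z_0=(a+b)/2$. The masses of $F$ on either side of $z_0$ tend to $y$ and $1-y$, and $\tau\le\rho_{\bar x}$. Hence $P(H_{z_0}\le\tau\wedge(T-2))\ge c$. On this event, require that $X$ stay in $(a+\eps,b-\eps)$ during $[H_{z_0},T]$, and in $(x,b-\eps)$ during $[T-1,T]$. By~\eqref{eq:kernel}, this has conditional probability at least $ce^{-\lambda(b-a-2\eps)T}$. It implies $Y\in I$, hence $\tau>T-1$, hence $Y\in(x,b-\eps)$. Consequently,
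\[
y-F(x)\ge F(b-\eps)-F(x)\ge ce^{-\lambda(b-a-2\eps)T}.
\]

\emph{Step 3: Upper bound.} For a.e.\ $u\in(F(x),y)$, we have $F^{-1}(u)>x$ and $\bxi(F^{-1}(u))=g(u)\le h(a)$. Thus $y-F(x)\le P(Y\in I)$.

The points $a$ and $b$ belong to the support of $F^*$. As $F\to F^*$ and $\tau\le\rho_{\bar x}$, there is $t_0$ independent of $T$ such that both $\{|Y-a|<\eps,\tau\le t_0\}$ and $\{|Y-b|<\eps,\tau\le t_0\}$ have positive probability. By~\eqref{eq:dpp}, we find $z_1,z_2\ge0$, depending on $T$, with
\[
|z_1-a|<\eps,\qquad|z_2-b|<\eps,\qquad V(T-t_0,z_i)=\bxi(z_i).
\]
We have $z_2\notin I$ by~\eqref{eq:strict}, so $I\subset(z_1,z_2)$. Let $\vartheta$ be the first visit to $\{z_1,z_2\}$ at or after time $t_0+1$. On $\{\vartheta\le\tau\}$,
\[
E[V(1,Y)|\cG_\vartheta]\le V(T+1-\vartheta,X_\vartheta)=\bxi(X_\vartheta)\le E[\bxi(Y)|\cG_\vartheta].
\]
The first inequality is dynamic programming with horizon $T+1$, and the last is the optimality of $\tau$. Since $V(1,\cdot)\ge\bxi$, \eqref{eq:strict} now shows $P(Y\in I,\vartheta\le\tau)=0$. On $\{Y\in I\}$, the process therefore stays in $(z_1,z_2)$ throughout $[t_0+1,T-1]$. By~\eqref{eq:kernel},
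\[
y-F(x)\le Ce^{-\lambda(b-a+2\eps)(T-t_0-2)} .
\]
It remains to let $T\to\infty$ and then $\eps\downarrow0$ in both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
(i) As $\int h\,d\tilde F=1$ for all feasible $\tilde F$, it suffices to show
\[
\limsup_n\,\sup_{x\ge0}\,[g_n(F_n(x))-h(x)]\le0 .
\]
Only $x\le\bar x$ matters, since $g_n\le h(\bar x)$. If the claim fails, then along a subsequence we have $x_n\to x$, $y_n:=F_n(x_n)\to y$ and $\lim g_n(y_n)>h(x)$. Lemma~\ref{le:structure}\,(iii) and the lower semicontinuity of $g$ give $g(y)\le h(x)$, while~\eqref{eq:cheb} gives $h(x)<\bar g(y)$. So $y\in J$ and $x\in[a_y,b_y)$. Take $x'\in(x,b_y)$. By Proposition~\ref{pr:gap},
\[
\sqrt n\,(y-y_n)\ge\sqrt n\,(y-F_n(x'))\ge n^{1/2-\kappa\lambda_y-o(1)}\to\infty .
\]
Now~\eqref{eq:cheb} with $\eps=y-y_n$ yields $\lim g_n(y_n)\le g(y)\le h(x)$, a contradiction.

(ii) Pass to a subsequence with $T_n/\log n\to\kappa$, and let $\varphi=\liminf_n\xi_n^{F_n}$. For each $x\in(a_y,b_y)$, Proposition~\ref{pr:gap} gives $F_n(x)=y-o(n^{-1/2})$. The sampling effect identified in~\cite[Lemma~5.7]{NZ} is then present: by the central limit theorem, $g_n(F_n(x))\to\frac12(h(a_y)+h(b_y))$. Hence $\varphi$ is at least this constant on $(a_y,b_y)$, and
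\begin{equation}\label{eq:profit}
\varphi(z)>h(z)\quad\text{for some }z\in(0,\bar x).
\end{equation}
Also, $\varphi(0)\ge h(0)$ and $\varphi=h(\bar x)$ on $(\bar x,\infty)$. Let a deviating player stop on hitting $\{0,z,\bar x+\eps\}$, or at $T_n$. Without the cap $T_n$, she stops at $z$ with probability at least some $p>0$ independent of $\eps$. By Fatou's lemma and optional sampling, the limit inferior of her expected payoff is at least
\[
1+p\,(\varphi(z)-h(z))-(h(\bar x+\eps)-h(\bar x)).
\]
This exceeds $1$ for small $\eps$.
\end{proof}

\section{Reward Design with a Deadline}\label{se:design}

From now on, $\mu\le0$, as in~\cite[Section~4]{NZ}, and $T\ge1$. Fix $\alpha\in(0,1)$. In the mean field game, the principal maximizes the performance $\inf\{x:F(x)>1-\alpha\}$ of the top $\alpha$-fraction. The function $\pi_T$ is continuous and strictly decreasing from $1$ to $0$ on $[x_0,\infty)$. Define
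\[
x_T^*=\pi_T^{-1}(\alpha),\qquad x^*=h^{-1}(1/\alpha),\qquad\lambda_*=\lambda(x^*).
\]
Without deadline, the cut-off $R^*=\alpha^{-1}1_{[0,\alpha)}$ is optimal and achieves $x^*$~\cite[Theorem~4.1]{NZ}. It remains optimal with a deadline.

\begin{proposition}\label{pr:design}
The unique mean field equilibrium for $R^*$ is obtained by stopping at $\rho_{x_T^*}\wedge T$. Its performance is $x_T^*$, and no $F\in\cF_T$ has a larger performance.
\end{proposition}

\begin{proof}
An equilibrium exists by Lemma~\ref{le:exist}. By Lemma~\ref{le:structure}, it satisfies $\bxi(Y)=1/\alpha$ with probability $\alpha$, and this payoff requires $Y=M$. So $\alpha\le P(Y=M)\le\pi_T(M)\le\alpha$. Thus $M=x_T^*$ and $\{Y=M\}=\{H_M\le T\}$ a.s. If $\tau<\rho_M\wedge T$ had positive probability, so would $\{Y<M,H_M\le T\}$. Hence $\tau=\rho_M\wedge T$, and the performance is $x_T^*$. Finally, every $F\in\cF_T$ satisfies $1-F(x)\le\pi_T(x)<\alpha$ for $x>x_T^*$.
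\end{proof}

In the $n$-player game, let $Y^{(k)}$ be the $k$-th largest stopped position, where $|k-\alpha n|\le1$. Let $v_{n,T}$ be the supremum of $E[Y^{(k)}]$ over all decreasing, nonconstant prize vectors and their symmetric equilibria. The \emph{cut-off at $m$} pays equal prizes to the first $m$ ranks and nothing to the others. By a \emph{mean field proxy} we mean a cut-off with $|m-\alpha n|\le1$, for example $R_j=R^*(j/n)$. Set
\[
\delta_{n,T}=n^{-1/4}e^{\lambda_*T/2}.
\]

\begin{theorem}\label{th:regret}
Let $\mu\le0$. There are $c,C,n_0>0$, depending only on $\alpha,x_0,\mu,\sigma$, such that for all $n\ge n_0$ and $T\in[1,\infty)$, every symmetric equilibrium of a mean field proxy satisfies
\begin{equation}\label{eq:regret}
c\,(\delta_{n,T}\wedge1)\le v_{n,T}-E[Y^{(k)}]\le C\,(\delta_{n,T}\wedge1).
\end{equation}
If $\delta_{n,T_n}\to\infty$ as $n\to\infty$, then $v_{n,T_n}\to x^*$ and $Y^{(k)}$ converges in law to $h^{-1}(U/\alpha)$, where $U$ is uniform on $[0,1]$. If moreover $\mu=0$, then $E[Y^{(k)}]/v_{n,T_n}\to1/2$.
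\end{theorem}

The proof is given in Section~\ref{se:proof}.

\begin{corollary}\label{co:same}
Let $\mu\le0$ and $T_n\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T_n-(\log n)/(2\lambda_*)\to-\infty$.
\item[(ii)] The regret of the mean field proxy tends to zero, for some (equivalently, any) choice of symmetric equilibria.
\item[(iii)] The mean field equilibrium $F_n$ for $R^*$ with deadline $T_n$ is $o(1)$-Nash.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition~(i) says that $\delta_{n,T_n}\to0$, so it is equivalent to~(ii) by~\eqref{eq:regret}. By~\eqref{eq:top} and~\eqref{eq:kernel}, $0\le x^*-x_T^*\le Ce^{-\lambda_*T}$. Hence $(\lambda(x_T^*)-\lambda_*)T$ is bounded. For $0\le x<x_{T_n}^*$, Proposition~\ref{pr:design} shows that $1-\alpha-F_n(x)$ is the probability of staying in $(0,x_{T_n}^*)$ until $T_n$ and ending above $x$. Thus~\eqref{eq:kernel} gives
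\[
c\,\delta_{n,T_n}^{-2}(x_{T_n}^*-x)^2\le\sqrt n\,(1-\alpha-F_n(x))\le C\delta_{n,T_n}^{-2}.
\]
Under~(i), the middle term diverges for every $x\in(0,x^*)$. This is the only way the condition on $\kappa$ entered the proof of Theorem~\ref{th:threshold}\,(i), so~(iii) follows. If~(i) fails, the middle term is bounded along a subsequence, uniformly in $x$. Along this subsequence, the central limit theorem gives $\liminf_n\xi_n^{F_n}(z)\ge c'>0$ for all $z\in(0,x^*)$, with $c'$ independent of $z$. Since $h(0)=0$, we obtain~\eqref{eq:profit} for small $z$, and the deviation constructed there shows that~(iii) fails.
\end{proof}

\begin{remark}
For zero drift, the critical deadline is $x_0^2(\pi\alpha\sigma)^{-2}\log n$. If $T_n$ stays within a bounded distance of the critical deadline, \eqref{eq:regret} shows that the regret stays bounded away from zero. We do not identify its limit in this window, and we make no claim about asymmetric equilibria.
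\end{remark}

\section{Proof of Theorem~\ref{th:regret}}\label{se:proof}

Throughout, $n$ is large. The constants $c,C>0$ depend only on $\alpha,x_0,\mu,\sigma$ and may change between occurrences. We first show that the regret equals $E[M-Y^{(k)}]$ up to a small error, and then bound this quantity from both sides.

\subsection{Reduction to the Top of the Support}

By the strong Markov property, $\pi_T(x')\le\pi_T(x)h(x)/h(x')$ for $x_0\le x<x'$. So $h\pi_T$ is decreasing on $[x_0,\infty)$. As $\mu\le0$, the function $h$ is convex and $h^{-1}$ is Lipschitz. Comparing with the point $x_T^*\le x^*$, we obtain for $x\ge x_0$ and $p\in(0,1)$ that
\begin{align}
\pi_T(x)\le p&\quad\Longrightarrow\quad x\ge x_T^*-C(p-\alpha)^+,\label{eq:pi1}\\
\pi_T(x)\ge p&\quad\Longrightarrow\quad x\le x_T^*+C(\alpha/p-1)^+.\notag
\end{align}
Since $1-F(x-)\le\pi_T(x)$ for $F\in\cF_T$, the second implication yields
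\begin{equation}\label{eq:pi2}
F^{-1}(1-p)\le x_T^*+C(\alpha/p-1)^+,\qquad F\in\cF_T .
\end{equation}

Consider a symmetric equilibrium $F$ of the cut-off at $m$. Let $\beta=m/n$ and $G(p)=P(\mathrm{Bin}(n-1,p)\le m-1)$. The normalized reward is $g_n(y)=G(1-y)/\beta$. It is strictly increasing, so $F$ has no atoms by Lemma~\ref{le:structure}\,(i). Therefore $\tau$ maximizes $E[w(X_\tau)]$, where
\[
w(x)=G(1-F(x))
\]
is the continuous probability of winning a prize at $x$, and $w(M)=1$. Lemma~\ref{le:structure}\,(ii) gives $\tau\le\rho_M$ and
\begin{equation}\label{eq:Mbounds}
w\le\frac{h}{h(M)},\qquad\pi_T(M)\le\beta\le\frac1{h(M)}\le\beta+P(\rho_M>T).
\end{equation}
By convexity, $h(x)/h(M)\le x/M$ on $[0,M]$, so
\begin{equation}\label{eq:linear}
M-x\le M(1-w(x)),\qquad0\le x\le M.
\end{equation}
Hoeffding's inequality yields
\begin{equation}\label{eq:hoeffding}
1-G(p)\le e^{-2n(\beta-p)^2},\qquad0\le p\le\beta .
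\end{equation}
Finally, we may write $Y^{(k)}=F^{-1}(1-B)$ with $B\sim\mathrm{Beta}(k,n+1-k)$.

\begin{lemma}\label{le:value}
Let $\eta_n=\sqrt{(\log n)/n}$. Then $|v_{n,T}-x_T^*|\le C\eta_n$. For a mean field proxy, also $|M-x_T^*|\le C\eta_n$.
\end{lemma}

\begin{proof}
We have $E[(B-\alpha)^2]\le C/n$ and $E[B^{-2}]\le C$. By~\eqref{eq:pi2} and the Cauchy--Schwarz inequality, $v_{n,T}\le x_T^*+Cn^{-1/2}$. Conversely, take an equilibrium of the cut-off at $m=k+\lceil n\eta_n\rceil$. Then $x_T^*-C\eta_n\le M\le C$ by~\eqref{eq:pi1} and~\eqref{eq:Mbounds}. With $p=k/n+\eta_n/2$, \eqref{eq:linear} and Hoeffding's inequality give
\[
E[M-Y^{(k)}]\le M\,E[1-G(B)]\le M\big(P(B>p)+1-G(p)\big)\le2Mn^{-1/2}.
\]
This proves the first claim. For a proxy, \eqref{eq:pi1} gives $M\ge x_T^*-C/n$. With $p=\beta-\eta_n$, \eqref{eq:linear} and~\eqref{eq:hoeffding} give $M\le F^{-1}(1-p)+Cn^{-2}$, and we conclude by~\eqref{eq:pi2}.
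\end{proof}

For the rest of the proof, $F$ is a symmetric equilibrium of a proxy. As $\pi_1(M)\le\beta\le1/h(M)$, we have $x_0+c\le M\le C$. Thus~\eqref{eq:kernel} applies to $(0,M)$ with uniform constants, and $x_0$ stays away from the boundary. Define
\[
\gamma=n^{-1/2},\qquad\theta=e^{-\lambda(M)T},\qquad\delta=\sqrt{\gamma/\theta}.
\]
By~\eqref{eq:Mbounds} and~\eqref{eq:kernel},
\begin{equation}\label{eq:theta}
0\le1/h(M)-\beta\le C\theta .
\end{equation}
Hence $|\lambda(M)-\lambda_*|\le C(\theta+1/n)$. As $T\theta\le C$, it follows that $c\delta_{n,T}\le\delta\le C\delta_{n,T}$ for $T\le n$. For $T>n$, both $\delta$ and $\delta_{n,T}$ exceed $n^{1/4}$. We may therefore prove the theorem with $\delta$ in place of $\delta_{n,T}$.

We zoom in on the target rank by setting
\[
Q(z)=F^{-1}(1-\beta+\gamma z),\qquad z\in\R,
\]
where $F^{-1}=0$ on $(-\infty,0]$ and $F^{-1}=M$ on $[1,\infty)$. Then $Y^{(k)}=Q(Z)$ for $Z=\sqrt n(\beta-B)$, and $E[Z^2]\le C$. Let $\Phi$ be the standard normal cdf and $s_\alpha^2=\alpha(1-\alpha)$. The central limit theorem shows that
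\begin{equation}\label{eq:clt}
Z\to\mathcal N(0,s_\alpha^2)\ \text{in law},\qquad w(Q(z))\to\Phi(z/s_\alpha)\ \text{uniformly in }z .
\end{equation}
Neither the law of $Z$ nor the function $w\circ Q$ depends on $T$ or $F$. In particular, $w(Q(0))\le2/3$. For $z\ge0$, we also have
\begin{equation}\label{eq:tails}
1-w(Q(z))\le e^{-2z^2},\qquad E[w(Y);\,Y\le Q(z)]\le(z+1)\gamma .
\end{equation}
The first bound is~\eqref{eq:hoeffding}. For the second, note that $G$ is the tail function of $\mathrm{Beta}(m,n-m)$. This law has mean $\beta$ and standard deviation at most $\gamma$, so $\int_\beta^1G\le\gamma$.

A player can always decide to wait for the level $M$. The optimality of $\tau$ thus implies, for any stopping time $\vartheta$,
\begin{equation}\label{eq:wait}
E[w(Y)|\cG_\vartheta]\ge P(X\text{ visits $M$ during }[\vartheta,T]\,|\,\cG_\vartheta)\quad\text{on }\{\vartheta\le\tau\}.
\end{equation}

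\subsection{The Lower Bound}

A fraction $\gamma$ of the players settles for a moderate chance of winning. Close to $M$, this is optimal only when almost no time is left, and few players are in that situation.

\begin{lemma}\label{le:lower}
We have $E[M-Y^{(k)}]\ge c(\delta\wedge1)$.
\end{lemma}

\begin{proof}
Let $d=M-Q(-1)>0$. As $P(Z\le-1)\ge c$, it suffices to show $d\ge c(\delta\wedge1)$. By Brownian scaling, there are constants $K,d_0>0$ with $Kd_0^2\le1/2$ such that if $d\le d_0$, the process started anywhere in $[M-d,M]$ reaches $M$ within time $Kd^2$ with probability at least $3/4$. We may assume $d\le d_0$. Set $S=T-Kd^2\ge1/2$.

The event $A=\{Q(-1)<Y\le Q(0)\}$ has probability $\gamma$. On $A$, we have $Y\ge M-d$ and $w(Y)\le2/3$. So~\eqref{eq:wait} with $\vartheta=\tau$ forces $\tau>S$ on $A$. Thus $A$ implies that $\rho_M>S$ and that $X$ visits $[M-d,M]$ during $[S,T]$. With $N=\sigma\max_{t\le Kd^2}W_t$, the estimate~\eqref{eq:kernel} yields
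\[
\gamma\le C\theta\int_0^M(M-x)\,P(N\ge M-d-x)\,dx\le C\theta\,E[(d+N)^2]\le C\theta d^2 .
\]
That is, $d\ge c\delta$.
\end{proof}

\subsection{The Upper Bound}

Here we must show that early stopping cannot empty the region near $M$ before the deadline. We measure the spread of the top positions by
\[
L=M-Q(0),\qquad D=\int_0^\infty(M-Q(z))\,dz=\gamma^{-1}E[M-Y;\,Y>Q(0)]<\infty .
\]
Let $r_*=\min\{x_0/8,1/2\}$. For $0<r\le r_*$, set $S=T-r^2$ and
\[
A_r=\{\tau>S,\ M-3r\le X_S\le M-2r\}.
\]
By scaling, the process started in $[M-3r,M-2r]$ reaches $M$ within time $r^2$ with probability at least $c$. It also stays in $(M-4r,M-r)$ for time $r^2$ with probability at least $c$. The latter fact gives
\begin{equation}\label{eq:caught}
P(M-4r<Y<M-r)\ge cP(A_r).
\end{equation}

\begin{lemma}\label{le:active}
For $0<r\le r_*$, we have $P(A_r)\ge\gamma\,(c\,r^2/\delta^2-C-CD/r)$.
\end{lemma}

\begin{proof}
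Let $E_r=\{\rho_M>S,\ M-3r\le X_S\le M-2r\}$, so that $A_r=E_r\cap\{\tau>S\}$. By~\eqref{eq:kernel}, $P(E_r)\ge c\theta r^2=c\gamma r^2/\delta^2$. We claim that on $\{\tau\le S\}$,
\[
P(E_r|\cG_\tau)\le C\min\{w(Y),(M-Y)/r\}.
\]
Indeed, given $E_r$, the process visits $M$ during $[S,T]$ with probability at least $c$. The first bound then follows from~\eqref{eq:wait}. The second is trivial if $Y\le M-2r$. Otherwise, $E_r$ requires the process to reach $M-2r$ before $M$, starting from $Y$. This has probability
\[
\frac{h(M)-h(Y)}{h(M)-h(M-2r)}\le\frac{C(M-Y)}{r}.
\]
Use the first bound together with~\eqref{eq:tails} on $\{Y\le Q(0)\}$, and the second on $\{Y>Q(0)\}$. This gives $P(E_r,\tau\le S)\le C\gamma(1+D/r)$.
\end{proof}

The next lemma produces a level that no player crosses in the last $r^2$ units of time. Just below that level, \eqref{eq:linear} has a counterpart with an additional factor $r$.

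\begin{lemma}\label{le:trap}
Let $L\le r\le r_*$. There is $x_r\in[M-r,M]$ such that
\begin{enumerate}
\item[(i)] $x_r-x\le Cr(1-w(x))$ for $x\in[M-r,x_r]$,
\item[(ii)] $E[w(Y);\,Y\le x_r]\ge cP(A_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l=M-r\le Q(0)$, so that $w\le2/3$ on $[0,l]$. Define
\[
\psi(s,x)=\frac13\,\Phi\Big(\frac{x-l+\mu s}{\sigma\sqrt s}\Big),\qquad s>0 .
\]
Let $x_r$ maximize $w-\psi(2r^2,\cdot)$ over $[l,M]$, and let $\nu$ be the maximum. Evaluating at $M$ shows $\nu>2/3$. On $[l,M]$, the slope of $\psi(2r^2,\cdot)$ is at least $c/r$. For $x\in[l,x_r]$, we deduce
\[
1-w(x)\ge w(x_r)-w(x)\ge\psi(2r^2,x_r)-\psi(2r^2,x)\ge c(x_r-x)/r,
\]
which is~(i).

The function $f(t,x)=\nu+\psi(2r^2-t,x)$, $0\le t\le r^2$, is bounded and solves $f_t+\mu f_x+\frac12\sigma^2f_{xx}=0$. It satisfies $f(0,x_r)=w(x_r)$ and
\[
f(t,x)>w(x)\quad\text{for }0<t\le r^2,\ 0\le x\le M .
\]
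For $x\le l$, the inequality follows from $\nu>2/3$. For $x>l$, it holds because $f(0,x)\ge w(x)$ and $\psi(s,x)$ is strictly decreasing in $s$, as $\mu\le0$.

Let $\vartheta$ be the first visit to $x_r$ at or after time $S$. If $P(\vartheta<\tau)>0$, optional sampling and $\tau\le\rho_M\wedge T$ yield
\[
E[w(Y);\,\vartheta<\tau]<E[f(\tau-\vartheta,Y);\,\vartheta<\tau]=w(x_r)P(\vartheta<\tau).
\]
Then $\tau\wedge\vartheta$ would be strictly better than $\tau$. Hence $\tau\le\vartheta$ a.s., and so $Y\le x_r$ on $A_r$. Finally, \eqref{eq:wait} shows $E[w(Y)|\cG_S]\ge c$ on $A_r$, and~(ii) follows.
\end{proof}

\begin{lemma}\label{le:upper}
We have $M-Q(z)\le C\delta\sqrt{1+|z|}$ for all $z\in\R$. In particular, $E[M-Y^{(k)}]\le C(\delta\wedge1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $D\le C(L+\delta)$.} For a large constant $K$, let
\[
\bar r=\max\{L,\,K\delta,\,K(D\delta^2)^{1/3}\}.
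\]
Fix an integer $j\ge0$ and put $r=2^j\bar r$. Then $1\le K^{-2}r^2/\delta^2$ and $D/r\le K^{-3}r^2/\delta^2$. Suppose first that $r\le r_*$. For $K$ large enough, independently of $j$, Lemmas~\ref{le:active} and~\ref{le:trap}\,(ii) give
\[
\gamma^{-1}E[w(Y);\,Y\le x_r]\ge c\,r^2/\delta^2\ge cK^24^j>j+2 .
\]
By~\eqref{eq:tails}, this requires $x_r>Q(j+1)$. As $Q(j)\ge Q(0)\ge M-r$, Lemma~\ref{le:trap}\,(i) and~\eqref{eq:tails} yield
\[
Q(j+1)-Q(j)\le C\,2^j\bar r\,e^{-2j^2}.
\]
If $r>r_*$, the same bound follows from~\eqref{eq:linear} and~\eqref{eq:tails}. Since $Q(j)=M$ for large $j$,
\[
D\le\sum_{i\ge0}(M-Q(i))=\sum_{j\ge0}(j+1)\big(Q(j+1)-Q(j)\big)\le C\bar r .
\]
The inequality $D\le C(D\delta^2)^{1/3}$ implies $D\le C\delta$, so the claim holds whichever term attains the maximum in $\bar r$.

\emph{Step 2: $L+D\le C\delta$.} Markov's inequality gives $P(Q(0)<Y<M-r)\le\gamma D/r$. Subtracting this from~\eqref{eq:caught} and using Lemma~\ref{le:active}, we obtain
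\begin{equation}\label{eq:below}
P(M-4r<Y\le Q(0))\ge\gamma\,(c\,r^2/\delta^2-C-CD/r),\qquad0<r\le r_* .
\end{equation}
By Step~1, we may assume $L\ge\delta$, and then $D\le CL$. Choose $r=\min\{L/4,r_*\}$, which is at least $cL$ since $L\le M\le C$. The left side of~\eqref{eq:below} vanishes and $D/r\le C$. Hence $r\le C\delta$, and the claim follows.

\emph{Step 3: The lower quantiles.} For $z\ge0$, we have $M-Q(z)\le L\le C\delta$. To bound $M-Q(-z)$, let $r=K'\delta\sqrt{1+z}$ with a large constant $K'$. If $r\le r_*$, Step~2 shows that the right side of~\eqref{eq:below} exceeds $\gamma z$. Thus $F(M-4r)<1-\beta-\gamma z$, which gives $M-Q(-z)\le4r$. If $r>r_*$, then $M-Q(-z)\le M\le Cr$. This proves the first assertion. The second follows from $Y^{(k)}=Q(Z)$, $E[Z^2]\le C$ and $M\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
By Lemma~\ref{le:value}, the regret differs from $E[M-Y^{(k)}]$ by at most $C\eta_n$. As $\eta_n=o(n^{-1/4})$ and $\delta\wedge1\ge n^{-1/4}$, the bounds~\eqref{eq:regret} follow from Lemmas~\ref{le:lower} and~\ref{le:upper}.

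Suppose now that $\delta\to\infty$; that is, $\sqrt n\,\theta\to0$. Then $h(M)\to1/\alpha$ by~\eqref{eq:theta}, and $v_{n,T_n}\to x^*$ by Lemma~\ref{le:value}. The function $h/h(M)-w$ is nonnegative by~\eqref{eq:Mbounds}, and its $F$-integral is $1/h(M)-\beta\le C\theta$. By Stirling's formula, the density of $B$ is at most $C\sqrt n$. Therefore
\[
E\big|h(Y^{(k)})/h(M)-w(Y^{(k)})\big|\le C\sqrt n\,\theta\to0 .
\]
By~\eqref{eq:clt}, $w(Y^{(k)})=w(Q(Z))$ converges in law to $U$. Hence $Y^{(k)}$ converges in law to $h^{-1}(U/\alpha)$. These variables are uniformly bounded, so the means converge too. For $\mu=0$, the limit is $x_0/(2\alpha)=x^*/2$.
\end{proof}

\end{document}
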